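\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{exam}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Hyperplanes and the Erasure Robustness of Gaussian Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame is numerically erasure-robust if it stays well conditioned whichever of its vectors are lost, up to a prescribed number. Wang proved that, with overwhelming probability, a Gaussian frame of $\lambda n$ vectors in $\R^n$ has this property as long as $(1+\delta)n$ vectors survive, with bounds independent of $n$. We give a short proof from first principles. The smallest singular value is bounded below by the minimum of an $\ell^1$ norm on the sphere. This minimum is attained at the normal of a hyperplane spanned by $n-1$ frame vectors, and each such normal is independent of the other frame vectors. A union bound finishes the argument. No $\varepsilon$-net, concentration of measure or Wishart distribution theory is needed.
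\end{abstract}

\maketitle

\section{Introduction}

Vectors $\vf_1,\dots,\vf_N$ that span $\R^n$ form a {\em frame}, which we identify with the $n\times N$ matrix $F=[\vf_1,\dots,\vf_N]$. The frame encodes a signal $\vv$ by the coefficients $\inner{\vf_j,\vv}$, that is, by $F^*\vv$. The stability of this encoding is governed by the extreme singular values
\begin{equation}\label{1.1}
 \sigma_n(F)=\min_{\vv\in S^{n-1}}\|F^*\vv\|,\qquad
 \sigma_1(F)=\max_{\vv\in S^{n-1}}\|F^*\vv\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $S^{n-1}$ is its unit sphere.

If only the coefficients indexed by $S\subseteq\{1,\dots,N\}$ arrive, the signal has to be recovered using the submatrix $F_S=[\vf_j]_{j\in S}$. Following Fickus and Mixon \cite{FM}, in the notation of \cite{Wang}, we call $F$ a {\em $(K,\alpha,\beta)$-NERF} (numerically erasure-robust frame) if
$$
 \alpha\le\sigma_n(F_S)\le\sigma_1(F_S)\le\beta
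 \qquad\text{whenever } |S|=K.
$$
Call a matrix or vector {\em Gaussian} if its entries are independent standard normal variables. Fickus and Mixon showed that Gaussian frames tolerate the loss of almost $15\%$ of their vectors. Wang \cite[Theorem 1.1]{Wang} removed this restriction, and our purpose is to give a simpler proof of his theorem. We state it for all $K=(1+\delta)n$ with $\delta\ge\delta_0$ at once.

\begin{theo}[Wang]\label{theo-1.1}
Let $A$ be an $n\times N$ Gaussian matrix, $F=\frac1{\sqrt n}A$ and $\lambda=\frac Nn>1$. Let $0<\delta_0\le\lambda-1$ and $\tau_0>0$. There are $\alpha,\beta>0$, depending only on $\delta_0$, $\lambda$ and $\tau_0$, such that with probability at least $1-e^{-\tau_0n}$ the frame $F$ is a $(K,\alpha,\beta)$-NERF for every integer $K$ with $\lfloor(1+\delta_0)n\rfloor\le K\le N$.
\end{theo}

The difficulty lies in the lower bound. A union bound over the exponentially many sets $S$ requires, for an $n\times K$ Gaussian matrix $B$, an estimate
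\begin{equation}\label{1.2}
 \Prob\bigl(\sigma_n(B)\le c\sqrt n\bigr)\le e^{-\mu n},
 \qquad c=c(\mu,K/n)>0,
\end{equation}
in which $\mu$ may be arbitrarily large. Several routes to \eqref{1.2} are known. Wang covers the sphere by a fine $\varepsilon$-net, controls the approximation error by a concentration inequality for $\sigma_1(B)$, and balances the resulting parameters. Chen and Dongarra \cite{CD}, building on Edelman \cite{Edel}, work from the joint eigenvalue density of the Wishart matrix $BB^*$; see \cite[Proposition A.3]{HMT} for the resulting bound. The shortest earlier route that we know appears in Sarkar, Khare and Srivastava \cite[proof of Theorem 2.2]{SKS}. They apply a net to $(BB^*)^{-1}$, using a covering number bound, the comparison of a norm with its maximum on a net, the inverse chi-square law of the quadratic forms of $(BB^*)^{-1}$, and an estimate for the Gamma function. The elementary inequality $\sigma_n^{-2}\le\sum_i\sigma_i^{-2}$, used for square submatrices in \cite{Shm}, is not enough, since here it loses a factor of order $\sqrt n$ in $\sigma_n$.

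Our proof neither approximates the sphere nor inverts a matrix. We replace $\|B^*\vv\|$ by the $\ell^1$ norm of $B^*\vv$, whose minimum on the sphere is attained {\em exactly} at the normal of one of the $\binom K{n-1}$ hyperplanes spanned by columns of $B$. At each of these normals the $\ell^1$ norm is a sum of $K-n+1$ independent terms. This gives the first estimate below. The second is a crude form of a standard bound, which we also prove, so that Theorem~\ref{theo-1.1} rests on no quoted result.

\begin{theo}\label{theo-1.2}
Let $B$ be an $n\times K$ Gaussian matrix with $K\ge n$, and let $d=K-n+1$. For every $t>0$,
\begin{align}
 \Prob\bigl(\sigma_n(B)\le t\bigr)&\le\binom K{n-1}\frac{\bigl(t\sqrt{2K/\pi}\,\bigr)^d}{d!},\label{1.3}\\
 \Prob\bigl(\sigma_1(B)\ge t\bigr)&\le 2^Ke^{-t^2/8}.\label{1.4}
\end{align}
\end{theo}

The bound obtained from the eigenvalue density has no binomial factor, so \eqref{1.3} is not the sharpest estimate known. It does improve on the explicit lower constants of \cite{Wang}, and its proof applies well beyond Gaussian matrices (Remarks \ref{rem-1} and \ref{rem-2}).

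The individual ingredients are not new. The description of the $\ell^1$ minimizers (Lemma~\ref{lem-2.1}) is a classical fact about fitting a hyperplane to data; see Sp\"ath and Watson \cite{SW}, and also \cite{TV}. Conditioning on the span of some of the columns is a standard device \cite{RV}, and Shmalo \cite{Shm} uses the same family of normals in the opposite direction, to find badly conditioned square submatrices. Testing an operator norm on a Gaussian vector, as we do for \eqref{1.4}, is familiar from \cite{SST}. The union bound over $S$ is that of \cite{FM,Wang}. Our contribution is the observation that the $\ell^1$ lemma can take the place of the net, which we have not seen made before.

\section{Smallest Singular Value of a Gaussian Matrix: Reduction to Hyperplanes}

Let $B=[\vb_1,\dots,\vb_K]$ be a real $n\times K$ matrix with $K\ge n$, and put
$$
 f(\vv)=\|B^*\vv\|_1=\sum_{j=1}^K|\inner{\vb_j,\vv}|.
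$$

\begin{lem}\label{lem-2.1}
If $\vu$ minimizes $f$ on $S^{n-1}$, then $\inner{\vb_j,\vu}=0$ for at least $n-1$ indices $j$.
\end{lem}

\begin{proof}
Suppose that there are at most $n-2$ such indices. Then $f(\vu)>0$, and some unit vector $\vw$ is orthogonal to $\vu$ and to all the corresponding $\vb_j$. For small $s>0$, moving from $\vu$ to $\vu\pm s\vw$ keeps the zero inner products zero and preserves the signs of the others. Hence
$$
 f(\vu+s\vw)+f(\vu-s\vw)=2f(\vu).
$$
But $\|\vu\pm s\vw\|>1$, so by homogeneity and minimality both terms on the left exceed $f(\vu)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-1.2}]
For each $T\subseteq\{1,\dots,K\}$ with $|T|=n-1$, the columns indexed by $T$ almost surely span a hyperplane. Let $\vu_T$ be its unit normal, with first nonzero coordinate positive. Lemma~\ref{lem-2.1} and the Cauchy--Schwarz inequality give
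\begin{equation}\label{2.1}
 \min_T f(\vu_T)=\min_{\vv\in S^{n-1}}f(\vv)\le\sqrt K\,\sigma_n(B).
\end{equation}
Fix $T$ and condition on the columns indexed by $T$. This fixes $\vu_T$, so $(\inner{\vb_j,\vu_T})_{j\notin T}$ is a Gaussian vector in $\R^d$, and $f(\vu_T)$ is its $\ell^1$ norm. The density of this vector is at most $(2\pi)^{-d/2}$, and the $\ell^1$ ball of radius $r$ in $\R^d$ has volume $(2r)^d/d!$. Therefore
\begin{equation}\label{2.2}
 \Prob\bigl(f(\vu_T)\le r\bigr)\le\frac{\bigl(r\sqrt{2/\pi}\,\bigr)^d}{d!}.
\end{equation}
Taking $r=t\sqrt K$ and summing over $T$ proves \eqref{1.3}.

For \eqref{1.4}, let $\vg\in\R^n$ and $\vh\in\R^K$ be Gaussian vectors, independent of each other and of $B$. If $\vv$ is a top left singular vector of $B$, then $\|B^*\vg\|\ge\sigma_1(B)\inner{\vg,\vv}$, and $\inner{\vg,\vv}$ is standard normal given $B$. On the other hand, given $\vg$, the vector $B^*\vg$ has the law of $\|\vg\|\vh$. Thus
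$$
 \E\, e^{\sigma_1(B)^2/8}\le\E\, e^{\|B^*\vg\|/2}
 =\E\, e^{\|\vg\|\|\vh\|/2}
 \le\E\, e^{(\|\vg\|^2+\|\vh\|^2)/4}=2^{(n+K)/2}\le 2^K,
$$
and Markov's inequality gives \eqref{1.4}.
\end{proof}

Nothing more is needed for Theorem~\ref{theo-1.1}, and the reader may pass directly to Section~3. The rest of this section concerns constants and extensions.

\begin{rem}\label{rem-1}
Let $\kappa=K/n=1+\delta>1$ and $\mu>0$. Since $\binom K{n-1}\le(e\kappa)^n$, $d!\ge(d/e)^d$ and $d>\delta n$, the right side of \eqref{1.3} at $t=c\sqrt n$ is at most $(e\kappa)^n\bigl(ec\,\delta^{-1}\sqrt{2\kappa/\pi}\,\bigr)^d$. So \eqref{1.2} holds with
\begin{equation}\label{2.3}
 c=\frac{\delta}{e}\sqrt{\frac{\pi}{2\kappa}}\;\bigl(e\kappa\, e^{\mu}\bigr)^{-1/\delta}.
\end{equation}
The proof of \cite[Theorem 1.2]{Wang} arrives at the upper and lower constants
$$
 C=1+\sqrt\kappa+\sqrt{2\mu},\qquad
 c_W=\sup_{0<t<1}\Bigl(\frac{t^{1/\kappa}}L-\frac{2Ct}{1-t}\Bigr),
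 \quad\text{where } L=\sqrt{\frac{2e}\kappa}\,e^{\mu/\kappa}.
$$
(The statement there has $\sqrt\mu$ in place of $\sqrt{2\mu}$.) Because $\pi>e$ and $C>\sqrt\kappa$,
$$
 c_W\le\max_{t>0}\Bigl(\frac{t^{1/\kappa}}L-2Ct\Bigr)
 =\frac{\delta}{\sqrt{2e\kappa}}\bigl(2C\sqrt{2e\kappa}\,e^\mu\bigr)^{-1/\delta}<c.
$$
Thus \eqref{2.3} is better for all $\kappa$ and $\mu$. The constant $C$ is read off from the standard inequality \cite[Theorem II.13]{DS}
\begin{equation}\label{2.4}
 \Prob\bigl(\sigma_1(B)>\sqrt K+\sqrt n+t\bigr)\le e^{-t^2/2},\qquad t>0,
\end{equation}
which may replace \eqref{1.4} when numerical values matter.
\end{rem}

\begin{rem}\label{rem-2}
Assume only that the columns $\vb_j$ are independent and that $\inner{\vb_j,\vv}$ has a density bounded by $M$ for every $j$ and every unit vector $\vv$. Each column then avoids any given hyperplane almost surely, so the normals $\vu_T$ are well defined. In the proof of \eqref{2.2} the density bound becomes $M^d$, and \eqref{1.3} follows with $2M$ in place of $\sqrt{2/\pi}$. Neither rotation invariance nor any moment condition is required.
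\end{rem}

Wang also gives a complex version of his singular value estimate \cite[Theorem 2.3]{Wang}. Our method covers it with one additional step.

\begin{theo}\label{theo-2.2}
Let $B=X+iY$, where $X$ and $Y$ are independent $n\times K$ Gaussian matrices and $K\ge n$. Then \eqref{1.3} holds with $n$, $K$, $d$ replaced on its right side by $2n$, $2K$, $2K-2n+1$.
\end{theo}

\begin{proof}
Regard $\C^n$ as $\R^{2n}$ with its real inner product. Then $\sigma_n(B)$ is the smallest singular value of the real $2n\times2K$ matrix with columns $\vb_j,i\vb_j$. Define $f$ from these columns and fix a set $T$ of $2n-1$ of them. It suffices to show that $\vu_T$ is almost surely well defined and satisfies \eqref{2.2} with $d=2K-2n+1$.

Let $J_k$ be the set of $j$ for which $T$ contains exactly $k$ of $\vb_j,i\vb_j$. Replacing $\vb_j$ by $i\vb_j$ changes neither $f$ nor the law of $B$, so we may assume that $\vb_j\in T$ for $j\in J_1$. Condition on the $\vb_j$ with $j\in J_2$. The orthogonal complement $V$ of their complex span almost surely has real dimension $2n-2|J_2|=|J_1|+1\ge2$. The map $G\vv=(\inner{\vb_j,\vv})_{j\in J_1}$ on $V$ has a Gaussian matrix in an orthonormal basis. Its kernel is almost surely a line, which defines $\vu=\vu_T$.

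The indices in $J_1$ contribute $\|G(i\vu)\|_1$ to $f(\vu)$. Given $\vu$, the law of $G$ is invariant under the orthogonal maps of $V$ that fix $\vu$. Hence $\|G\vw\|_1$ has the same conditional law for all unit vectors $\vw\in V\cap\vu^\perp$. One such vector is $i\vu$. Another is the normalized projection onto $\vu^\perp$ of a fixed unit vector $\ve\in V$, and for this one $\|G\vw\|_1\ge\|G\ve\|_1$. So $\|G(i\vu)\|_1$ stochastically dominates the $\ell^1$ norm of a Gaussian vector of dimension $|J_1|$. The indices in $J_0$ independently contribute the $\ell^1$ norm of a Gaussian vector of dimension $2|J_0|$. As $|J_1|+2|J_0|=2K-2n+1$, we obtain \eqref{2.2}.
\end{proof}

In the complex case, therefore, \eqref{1.2} holds with $\mu/2$ in place of $\mu$ in \eqref{2.3}. Wang makes the same substitution in $L$, so the comparison in Remark~\ref{rem-1} persists. His upper constant comes from \eqref{2.4} and $\sigma_1(B)\le\sqrt2\,\sigma_1([X,Y])$.

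\section{Gaussian Frames as NERFs}

We now prove Theorem~\ref{theo-1.1}, in the following explicit form.

\begin{theo}\label{theo-3.1}
The conclusion of Theorem~\ref{theo-1.1} holds with
$$
 \alpha=\frac{\delta_0}{e\sqrt\lambda}\,e^{-\mu/\delta_0},\qquad
 \beta=\sqrt{8\mu},\qquad\text{where }\mu=\tau_0+2\lambda.
$$
\end{theo}

\begin{proof}
Let $K=\lfloor(1+\delta_0)n\rfloor$, so that $n\le K\le N$ and $d=K-n+1>\delta_0n$. By \eqref{1.1}, adding columns to a matrix decreases neither $\sigma_n$ nor $\sigma_1$. It is therefore enough to have $\sigma_n(A_S)\ge\alpha\sqrt n$ for all $|S|=K$, and $\sigma_1(A)\le\beta\sqrt n$. By Theorem~\ref{theo-1.2} and $d!\ge(d/e)^d$, this fails with probability at most
\begin{align*}
 \binom NK\binom K{n-1}\frac{(\alpha\sqrt{nK})^d}{d!}+2^Ne^{-\beta^2n/8}
 &\le4^N\Bigl(\frac{e\alpha\sqrt\lambda}{\delta_0}\Bigr)^d+2^Ne^{-\mu n}\\
 &\le(4^N+2^N)\,e^{-\mu n}\le e^{2N-\mu n}=e^{-\tau_0n}.\qedhere
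\end{align*}
\end{proof}

By Remark~\ref{rem-2}, the lower bound holds, with $\alpha/(2M)$ in place of $\alpha$, whenever $A$ has independent columns whose one-dimensional marginals have densities bounded by $M$.

The constants in Theorem~\ref{theo-3.1} were chosen to keep the proof short. Those of Remark~\ref{rem-1} give better numerical values.

\begin{exam}
Let $p=K/N$ and $s_p=-p\ln p-(1-p)\ln(1-p)$, so that $\binom NK\le e^{\lambda s_pn}$. Take for $\alpha$ the constant \eqref{2.3} with $\mu=\lambda s_p+\frac12$, and take $\beta=2+\sqrt\lambda$. A union bound over $S$, together with \eqref{2.4} applied to $A$ with $t=\sqrt n$, shows that $F$ is a $(K,\alpha,\beta)$-NERF with probability at least $1-2e^{-n/2}$. The table lists the resulting bounds $\beta/\alpha$ on the condition number, rounded up, beside those reported in \cite[Example 1]{Wang} for probability $1-3e^{-n/2}$.
\begin{center}
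\medskip
\begin{tabular}{ccrr}
 $K$ & erasures & $\beta/\alpha$ & \cite{Wang}\\ \hline
 $2n$ & $50\%$ & $1760$ & $10232$\\
 $2n$ & $90\%$ & $119000$ & $611675$\\
 $5n$ & $50\%$ & $78$ & $139.88$\\
 $5n$ & $90\%$ & $1400$ & $1862.1$
\end{tabular}
\end{center}
\end{exam}

\end{document}
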